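\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Uad}{U_{\rm ad}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\TV}{TV}

\begin{document}
\title{\bf Hidden Convexity, Nonexistence, and the Sharp Finite Element Order $h^{4/5}$ in $L^{1-2}$ Elliptic Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\small\noindent{\bf Abstract.} We determine the global structure of the box-constrained linear elliptic control problem with the nonconvex sparsity cost $\beta(\|u\|_{L^1}-\|u\|_{L^2})$. The problem has an exact convex relaxation. Every $L^2$-local solution is global, there is at most one solution, and it solves a convex problem of $L^1$ type. The remaining results concern the Poisson equation on a convex polygon or polyhedron, with zero desired control and an $H^2$ target. There the problem has no solution for an open set of targets and parameters. This set contains every target reached by a continuous nonconstant admissible control, provided that $\beta$ is small and the Tikhonov parameter is below an explicit multiple of $\beta$. Continuous finite element controls of any fixed degree on quasi-uniform meshes, with exact integration, always approximate the infimum with error $O(h^{4/5})$. On that open set this order is exact, the state error has exact order $h^{2/5}$, and the total variation of the discrete global solutions grows like $h^{-1/5}$. For linear elements in the plane, we also prove that these solutions oscillate uniformly on the scale $h^{1/5}$ inside any region where the relaxed control stays away from zero and from the bounds with a fixed sign.

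\noindent{\bf Keywords.} difference-of-convex programming, sparse controls, hidden convexity, nonexistence of solutions, finite element error estimates, microstructure

\noindent{\bf Mathematics Subject Classification (2020).} 49J20, 49J45, 49M41, 65N30, 90C26}
\end{quote}

\section{Introduction}\label{sec:intro}

Many models of sparsity lead to the minimization of a difference of convex (DC) functions, for which the standard method is the DC algorithm (DCA) of Pham Dinh and Le Thi \cite{DCA97}. A prominent example is the penalty $\|x\|_1-\|x\|_2$ on $\R^N$. In the experiments of Yin et al.\ \cite{Lou}, it recovers sparse vectors from coherent measurements better than the $\ell^1$ norm does. Its global minimization with a least-squares term is NP-hard \cite{OY}.

In optimal control of elliptic equations, the usual source of sparsity is the convex $L^1$ cost of Stadler \cite{Stadler}, whose finite element approximation is well understood \cite{CHW,WW}. In the hope of sparser controls, Zhang et al.\ \cite{ZSYD} and Khanh et al.\ \cite{KKMTV} studied the {\em $L^{1-2}$ control problem}
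\begin{equation}\label{P}
\begin{aligned}
\underset{y\in H_0^1(\Omega),\,u\in L^2(\Omega)}{\operatorname{minimize}}\quad&\frac12\|y-y_d\|_{L^2}^2+\frac\alpha2\|u-u_d\|_{L^2}^2+\beta\big(\|u\|_{L^1}-\|u\|_{L^2}\big)\\
\text{subject to}\quad&Ay=\phi+u,\qquad\beta_1\le u\le\beta_2\quad\text{in }\Omega.
\end{aligned}
\end{equation}
The paper \cite{KKMTV}, which is our starting point, develops an inexact DCA in Hilbert spaces and shows that its strong cluster points are critical. For \eqref{P}, it proves solvability of the convex subproblems and a finite element estimate for them, and it reports experiments with piecewise linear elements. Three questions about the nonconvex problem itself are not addressed there. Does it have a solution? Are its solutions sparser than those of $L^1$ problems? How well do finite elements approximate it? We address all three without second-order conditions or assumptions on the active sets.

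Our first result is that {\em \eqref{P} is a convex problem in disguise} (Theorem~\ref{thm:convex}). The term $-\|u\|_{L^2}$ is a convex function of $\int u^2$, and so the objective is convex in the triple $(u,|u|,u^2)$. The resulting relaxation determines a unique control $\bar u$ and a scalar multiplier $\kappa$. Either $\bar u$ is the only local solution to \eqref{P}, or there is none. For $u_d=0$ and symmetric bounds, every solution also solves Stadler's problem with other parameters. In this sense, the $L^{1-2}$ cost creates no new optimal controls.

The other results concern $A=-\Delta$ on a convex polygon or polyhedron with $u_d=0$. We show that {\em nonexistence is common and stable under perturbations} (Theorem~\ref{thm:nonexist}). It occurs for every target reached by a continuous nonconstant admissible control once $\beta$ and $\alpha/\beta$ are small enough. The multiplier $\kappa$ is positive in these cases.

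Our main result describes the {\em global solutions of the discretized problem} (Theorem~\ref{thm:main}). Let $y_d\in H^2(\Omega)$, and use continuous piecewise polynomial controls of any fixed degree on quasi-uniform meshes. The difference $E_h$ between the discrete minimum and the infimum of \eqref{P} is always $O(h^{4/5})$. For $\kappa\ne0$ it behaves as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
&\eqref{P} has a solution&\eqref{P} has no solution\\
\midrule
$\kappa<0$&$E_h=O(h^2)$&does not occur\\
$\kappa>0$&$E_h=o(h^{4/5})$; \ $E_h\asymp h$ if $\bar u\in BV$ is nonconstant&$E_h\asymp h^{4/5}$\\
\bottomrule
\end{tabular}
\end{center}
The exponent has a simple explanation. For $\kappa>0$, the cost favors the values $\beta_1,0,\beta_2$. A continuous control needs a layer of width $h$ to pass between them, so the mesh acts as a surface tension of size $h$. Imitating an intermediate value by a pattern of period $\ell$ then costs $h/\ell+\ell^4$, which is smallest for $\ell\asymp h^{1/5}$. For linear elements in the plane, Theorem~\ref{thm:local} shows that every discrete global solution oscillates on this scale throughout the interior of a region where $\bar u$ stays strictly between two neighboring favored values.

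Let us place these results. Relaxation by fine mixing is classical \cite{ET}, and the scalar multiplier resembles that of the trust-region subproblem \cite{MS}. Convexification and existence for separable $L^p$ and $L^0$ control costs were studied by Ito and Kunisch \cite{IK} and by Casas and Wachsmuth \cite{CW}. Merino and Nenjer \cite{MN} obtained finite element estimates for a regularized nonconvex cost under an assumption on the boundary of the support. Mesh-induced oscillations are well known for nonconvex functionals of the gradient \cite{Chipot,Luskin}. The balance of a surface energy against a negative norm, with lower bounds by interpolation, comes from the theory of microstructure \cite{Choksi,Muller}. Theorem~\ref{thm:local} is modeled on the uniform distribution theorem of Alberti, Choksi, and Otto \cite{ACO} for perimeter plus the squared $H^{-1}$ norm. Our nonexistence proof uses a local energy method of the kind developed by Bernis \cite{Bernis}. We know of no earlier global characterization of \eqref{P} and of no lower bound for its discretization error.

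Section~\ref{sec:prelim} fixes the notation and collects standard estimates. Sections~\ref{sec:convex} and \ref{sec:nonexist} treat hidden convexity and nonexistence. The finite element orders are established in Section~\ref{sec:fem}, and the local structure of discrete solutions in Section~\ref{sec:local}. Section~\ref{sec:conc} lists some questions that remain open.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\Omega\subset\R^n$ with $n\in\{2,3\}$ is a bounded Lipschitz domain. The operator $A$ is symmetric, uniformly elliptic, and in divergence form, with bounded coefficients and a nonnegative zero-order term. We take $y_d,u_d,\phi\in L^2(\Omega)$, $\alpha,\beta>0$, and $\beta_1<0<\beta_2$. The norm and inner product of $L^2(\Omega)$ carry no index, $\|\cdot\|_p$ is the $L^p$ norm, and $\TV$ is the total variation in $\Omega$. Positive constants $c,C$ may depend on the data but not on $h$, and $a\asymp a'$ means $ca'\le a\le Ca'$.

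The operator $S:=A^{-1}$ is compact, injective, and self-adjoint on $L^2(\Omega)$. Put $y(u):=S(\phi+u)$ and $\Uad:=\{u\in L^2(\Omega)\mid\beta_1\le u\le\beta_2\}$. Problem \eqref{P} consists in minimizing over $\Uad$ the function
\[
f(u):=F(u)+\beta\|u\|_1+\psi(\|u\|^2),\qquad\psi(s):=\frac\alpha2s-\beta\sqrt s,
\]
where $F(u):=\frac12\|y(u)-y_d\|^2-\alpha\la u_d,u\ra+\frac\alpha2\|u_d\|^2$. Both $F$ and $\psi$ are strictly convex. We write $f_*:=\inf_{\Uad}f$ and understand local solutions in the $L^2$ norm.

Set $V:=\{\beta_1,0,\beta_2\}$, $b:=\max\{-\beta_1,\beta_2\}$, and $b_0:=\min\{-\beta_1,\beta_2\}$. Let $\mathcal D$ be the triangle with vertices $(t,|t|)$, $t\in V$, and define
\[
\Lambda(u,v):=\frac{\beta_2+\beta_1}2\,u+\frac{\beta_2-\beta_1}2\,v,\qquad\Phi(t):=\Lambda(t,|t|)-t^2.
\]
Then $\Phi(t)=t(\beta_2-t)$ for $t\ge0$ and $\Phi(t)=t(\beta_1-t)$ for $t\le0$. Hence $\Phi$ vanishes on $V$, and
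\begin{equation}\label{Phi}
\Phi(t)\ge\tfrac12b_0\dist(t;V)\quad\text{for }t\in[\beta_1,\beta_2].
\end{equation}

From Section~\ref{sec:nonexist} on, we use the following assumptions.
\begin{enumerate}
\item[\bf(H1)] $\Omega$ is a convex polygon or polyhedron, $A=-\Delta$, and $u_d=0$.
\item[\bf(H2)] $y_d\in H^2(\Omega)$.
\end{enumerate}
Assume (H1) for the rest of this section. Then $\|Sg\|_\infty+\|Sg\|_{H^2}\le C\|g\|$; see \cite{Grisvard}. In particular, $\nabla F$ is bounded in $L^\infty$ on $\Uad$, and so
\begin{equation}\label{Lip}
|f(u)-f(u')|\le C\big(1+\|u\|^{-1}\big)\|u-u'\|_1\quad\text{for }u,u'\in\Uad,\ u\ne0.
\end{equation}
Suppose that $e$ is supported in nonoverlapping cubes in $\Omega$ of side at most $a$ and is orthogonal to affine functions on each cube. Applying the Bramble--Hilbert lemma to $Sg$ in $\la Se,g\ra=\la e,Sg\ra$ gives
\begin{equation}\label{neg}
\|Se\|\le Ca^2\|e\|.
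\end{equation}

Let $\{\mathcal T^h\}$ be a shape-regular, quasi-uniform family of conforming simplicial meshes of $\Omega$ with maximal diameter $h\to0$. The piecewise linear Galerkin approximation $S_h$ of $S$ is self-adjoint and satisfies \cite{BS}
\begin{equation}\label{fem}
\|(S-S_h)g\|\le Ch^2\|g\|,\qquad\|(S-S_h)g\|_\infty\le Ch^{2-n/2}\|g\|.
\end{equation}
Fix a degree $p\ge1$. Let $\Uad^h$ consist of the {\em continuous} functions in $\Uad$ that are polynomials of degree at most $p$ on each simplex. Define $f_h$ by replacing $S$ with $S_h$ in $f$; all integrals are evaluated exactly. We denote by $u_h$ an arbitrary {\em global} minimizer of $f_h$ on the compact set $\Uad^h$ and put
\[
y_h:=S_h(\phi+u_h),\qquad E_h:=f_h(u_h)-f_*.
\]
Since $|f_h-f|\le Ch^2$ on $\Uad$ by \eqref{fem}, we have
\begin{equation}\label{Eh}
E_h=f(u_h)-f_*+O(h^2)=\min_{\Uad^h}f-f_*+O(h^2).
\end{equation}

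We also need the quasi-interpolant $I_hu:=\sum_j\varphi_j\la u,\varphi_j\ra/\la1,\varphi_j\ra$ of Carstensen \cite{Carstensen}, where $\varphi_j$ runs over the hat functions of all vertices; see also \cite{CHW,WW}. It is self-adjoint, maps $\Uad$ into $\Uad^h$, does not increase the $L^1$ and $L^2$ norms, and satisfies
\begin{equation}\label{Ih}
\begin{gathered}
\|u-I_hu\|_1\le Ch\TV(u),\qquad\|u-I_hu\|\le Ch\|\nabla u\|,\\
|\la g,u-I_hu\ra|\le Ch^2\|\nabla g\|\,\|\nabla u\|,\qquad\|S(u-I_hu)\|\le Ch\|u\|.
\end{gathered}
\end{equation}

\section{Hidden Convexity of the \texorpdfstring{$L^{1-2}$}{L1-2} Control Problem}\label{sec:convex}

This section requires neither (H1) nor (H2). Call $(u,|u|,u^2)$ the {\em lift} of $u\in\Uad$. Let $\mathcal U$ be the set of measurable triples $(u,v,m)$ on $\Omega$ with values in the compact convex set
\[
\mathcal K:=\co\big\{(t,|t|,t^2)\mid\beta_1\le t\le\beta_2\big\},
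\]
and consider the {\em convex} problem
\begin{equation}\label{R}
\underset{(u,v,m)\in\mathcal U}{\operatorname{minimize}}\quad J(u,v,m):=F(u)+\beta\int_\Omega v\,dx+\psi\Big(\int_\Omega m\,dx\Big).
\end{equation}
On lifts, $J$ agrees with $f$. Every point of $\mathcal K$ satisfies $(u,v)\in\mathcal D$ and $u^2\le m\le\Lambda(u,v)$.

\begin{Lemma}\label{lem:relax}
Problem \eqref{R} has a solution $(\bar u,\bar v,\bar m)$, and its value is $f_*$. The function $\bar u$ and the number $\bar s:=\int_\Omega\bar m\,dx$ are the same for all solutions, and $\bar s>0$.
\end{Lemma}
\begin{proof}
The set $\mathcal U$ is weakly compact in $L^2(\Omega)^3$, and $J$ is weakly continuous on it because $S$ is compact. Thus a solution exists. A constant triple $\sum_i\lambda_i(t_i,|t_i|,t_i^2)\in\mathcal K$ is the weak limit of the lifts of controls that take the values $t_i$ on ever finer periodic stripes of relative widths $\lambda_i$. Doing this on each level set shows that $\mathcal K$-valued simple functions are weak limits of lifts. Hence the lifts are weakly dense in $\mathcal U$, and $\min J=f_*$.

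Uniqueness of $\bar u$ and $\bar s$ follows from the strict convexity of $F$ and $\psi$. Finally, $\bar s=0$ would force the solution to be zero, whereas $J\big(\ve(\beta_2,\beta_2,\beta_2^2)\big)\le J(0)+C\ve-c\sqrt\ve$ for small $\ve>0$.
\end{proof}

Fix such a solution. We call $\bar u$ the {\em relaxed control} and define
\[
\bar y:=y(\bar u),\qquad\bar q:=-\nabla F(\bar u)=\alpha u_d+S(y_d-\bar y),\qquad\kappa:=\frac\beta{\sqrt{\bar s}}-\alpha,\qquad\mu:=\bar s-\|\bar u\|^2\ge0.
\]
Note that $\psi'(\bar s)=-\kappa/2$. Since $\bar s\le b^2|\Omega|$, we have
\begin{equation}\label{kpos}
\kappa>0\quad\text{whenever}\quad\beta>\alpha b|\Omega|^{1/2}.
\end{equation}
For $t\in[\beta_1,\beta_2]$, put
\[
H(x,t):=\beta|t|-\frac\kappa2t^2-\bar q(x)t,\qquad W(x,t):=H(x,t)-\min_{[\beta_1,\beta_2]}H(x,\cdot)\ge0.
\]
Let $g_\kappa$ be the convex envelope of $\beta|t|-\kappa t^2/2$ on $[\beta_1,\beta_2]$, extended by $\infty$ outside this interval.

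\begin{Theorem}\label{thm:convex}
The following assertions hold.

{\bf(i)} For every $u\in\Uad$,
\begin{equation}\label{id}
f(u)-f_*=\frac12\|S(u-\bar u)\|^2+\frac\beta{2\sqrt{\bar s}}\big(\|u\|-\sqrt{\bar s}\big)^2+\int_\Omega W(x,u(x))\,dx.
\end{equation}

{\bf(ii)} Every minimizing sequence satisfies $u^k\rightharpoonup\bar u$ and $\|u^k-\bar u\|^2\to\mu$. Problem \eqref{P} has a solution if and only if $\mu=0$, and then $\bar u$ is its only solution. This is the case if $\kappa<0$.

{\bf(iii)} Every local solution to \eqref{P} is global.

{\bf(iv)} We have $\bar q\in\partial g_\kappa(\bar u)$ a.e., and $\bar u$ is the unique minimizer of $F(u)+\int_\Omega g_\kappa(u)\,dx$.
\end{Theorem}
\begin{proof}
By first-order optimality, $(\bar u,\bar v,\bar m)$ minimizes the linear functional $\int_\Omega(\beta v-\kappa m/2-\bar qu)\,dx$ on $\mathcal U$. The constraint is pointwise, so for a.e.\ $x$
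\begin{equation}\label{pmp}
(\bar u,\bar v,\bar m)(x)\in\co\big\{(t,|t|,t^2)\mid W(x,t)=0\big\},
\end{equation}
and the minimal value is $\int_\Omega\min H(x,\cdot)\,dx$. Now insert the exact expansions
\begin{equation}\label{Fexp}
F(u)=F(\bar u)-\la\bar q,u-\bar u\ra+\tfrac12\|S(u-\bar u)\|^2
\end{equation}
and $\psi(s)=\psi(\bar s)-\frac\kappa2(s-\bar s)+\frac\beta{2\sqrt{\bar s}}(\sqrt s-\sqrt{\bar s})^2$ into $f(u)-J(\bar u,\bar v,\bar m)$. This proves (i).

Along a minimizing sequence, \eqref{id} gives $Su^k\to S\bar u$ and $\|u^k\|^2\to\bar s$. As $S$ is injective, $u^k\rightharpoonup\bar u$, and hence $\|u^k-\bar u\|^2\to\mu$. If $\mu=0$, then $f(\bar u)=f_*$ by continuity. Conversely, a solution forms a constant minimizing sequence, so it equals $\bar u$ and $\mu=0$. If $\kappa<0$, then $H(x,\cdot)$ is strictly convex, and \eqref{pmp} yields $\bar m=\bar u^2$. This proves (ii).

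For (iii), let $u,u'\in\Uad$ with $f(u')<f(u)$, and let $\lambda\in(0,1)$. Define $u^k$ as $u'$ on ever finer stripes of relative width $\lambda$ and as $u$ elsewhere. The lifts of $u^k$ converge weakly to the corresponding convex combination of the two lifts. Thus $\lim f(u^k)\le(1-\lambda)f(u)+\lambda f(u')<f(u)$, while $\|u^k-u\|^2\to\lambda\|u'-u\|^2$. Since $\lambda$ is arbitrary, $u$ is not a local solution.

Finally, by \eqref{pmp} the value $\bar u(x)$ minimizes the convex envelope $g_\kappa(t)-\bar q(x)t$ of $H(x,\cdot)$. This is the inclusion in (iv), which is the optimality condition of the strictly convex problem stated there.
\end{proof}

For $\alpha',\beta'\ge0$, the {\em $L^1$ problem with parameters $(\alpha',\beta')$} is the minimization of $\frac12\|y(u)-y_d\|^2+\frac{\alpha'}2\|u\|^2+\beta'\|u\|_1$ over $\Uad$.

\begin{Corollary}\label{cor:L1}
Let $u_d=0$ and $-\beta_1=\beta_2=b$. Then $\bar u$ solves the $L^1$ problem with parameters $(-\kappa,\beta)$ if $\kappa\le0$, and with parameters $(0,\max\{\beta-\kappa b/2,0\})$ if $\kappa>0$. Conversely, a nonzero solution $\hat u$ to the $L^1$ problem with parameters $(\alpha',\beta)$ solves \eqref{P} with $\alpha=\alpha'+\beta/\|\hat u\|$.
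\end{Corollary}
\begin{proof}
On $[-b,b]$, the envelope $g_\kappa$ equals $\beta|t|-\kappa t^2/2$ if $\kappa\le0$. If $\kappa>0$, it equals $\max\{\beta-\kappa b/2,0\}|t|$ up to a constant. So the first claim is Theorem~\ref{thm:convex}(iv). For the converse, observe that $f$ is the $L^1$ objective plus $\frac\beta{2\|\hat u\|}(\|u\|-\|\hat u\|)^2$, up to a constant.
\end{proof}

The next lemma collects what we need about positive multipliers.

\begin{Lemma}\label{lem:pos}
Let $\kappa>0$.

{\bf(i)} We have $W(x,t)\ge\frac\kappa2\Phi(t)$ and $\bar m=\Lambda(\bar u,\bar v)$. If $\mu=0$, then $\bar u\in V$ a.e.

{\bf(ii)} There is a number $\theta$ such that $\bar u=\beta_2$ a.e.\ on $\{\bar q>\theta\}$ and $\bar u\le0$ a.e.\ on $\{\bar q<\theta\}$. Moreover, $|\theta|\le C\beta$, where $C$ depends only on $\beta_1$, $\beta_2$, and $|\Omega|$.
\end{Lemma}
\begin{proof}
The function $H(x,\cdot)-\frac\kappa2\Phi$ is affine on $[\beta_1,0]$ and on $[0,\beta_2]$, and it agrees with $H(x,\cdot)$ on $V$. It is therefore at least $\min H(x,\cdot)$, which is the first inequality. Hence $W(x,\cdot)$ can vanish only on $V$. The rest of (i) follows from \eqref{pmp} and \eqref{id}.

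The envelope $g_\kappa$ is affine on $[0,\beta_2]$. Its slope $\theta$ has the stated property by Theorem~\ref{thm:convex}(iv). This slope is a difference quotient of $\beta|t|-\kappa t^2/2$ between two points of $V$, so $|\theta|\le\beta+\kappa b$. It remains to bound $\kappa$. If $\kappa>2\beta/b_0$, then $H(x,\cdot)$ is negative at one of the endpoints, and $0$ is not a minimizer. Then $\bar m\ge b_0^2$ by \eqref{pmp}, and $\kappa\le\beta/(b_0|\Omega|^{1/2})$.
\end{proof}

\section{Nonexistence of Optimal Controls}\label{sec:nonexist}

By Lemma~\ref{lem:pos}(i), there is no solution if $\kappa>0$ and $\bar u\notin V$ on a set of positive measure. We produce such a set by showing that $\bar q=\theta$ on an open region. The equation for $\bar q$ has order four, so we use an energy argument in place of a maximum principle.

\begin{Lemma}\label{lem:dead}
For $\delta,M>0$, there is $\ve_0>0$ with the following property. If $z$ is continuous in a ball $B(x_0,r)\subset\R^n$, $n\le3$, and satisfies there
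\[
|z|\le\ve_0r^4,\qquad|\Delta^2z|\le M,\qquad z\,\Delta^2z\le-\delta|z|,
\]
then $z(x_0)=0$.
\end{Lemma}
\begin{proof}
By scaling, take $x_0=0$ and $r=1$. Write $B_t:=B(0,t)$ and $a:=\sup_{B_1}|z|\le\ve_0\le1$. Interior $W^{4,6}$ estimates give $\|z\|_{C^{3,1/2}(B_{3/4})}\le C$. Let $\eta\in C_c^\infty(B_1)$ satisfy $0\le\eta\le1$ and $\eta=1$ on $B_{3/4}$. Testing with $\eta^4z$ yields
\[
-\delta\int\eta^4|z|\ge\int\Delta z\,\Delta(\eta^4z)\ge\frac12\int\eta^4(\Delta z)^2-C\int_{B_1}\big(\eta^2|\nabla z|^2+z^2\big).
\]
Since $\int\eta^2|\nabla z|^2=-\int\eta^2z\Delta z+\frac12\int z^2\Delta(\eta^2)$, Young's inequality shows that the right-hand side is at least $-Ca^2$. Thus $\|z\|_{L^1(B_{3/4})}\le Ca^2$.

Comparing $z$ with its cubic Taylor polynomial on balls of radius $t\le1/4$, we obtain
\[
\sup_{B_{1/2}}|z|\le C\big(t^{-3}a^2+t^{7/2}\big).
\]
For $t=a^{4/13}/4$, the right-hand side is at most $Ca^{14/13}$, which does not exceed $a/16$ if $\ve_0$ is small. Hence $16z(\cdot/2)$ satisfies the assumptions again. Iterating gives $|z(0)|\le16^{-j}\ve_0$ for all $j$.
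\end{proof}

\begin{Theorem}\label{thm:nonexist}
Assume {\rm(H1)}. Let $\omega\Subset\omega_0\subset\Omega$ be nonempty open sets, and let $\delta>0$. There is $\ve>0$, depending only on these sets and on $\delta,\beta_1,\beta_2$, with the following property. Suppose that

{\bf(a)} $\alpha b|\Omega|^{1/2}<\beta<\ve$,

{\bf(b)} $\|y(u^\dagger)-y_d\|<\ve$ for some $u^\dagger\in\Uad$, and

{\bf(c)} $\delta\le-\Delta y_d-\phi\le\beta_2-\delta$ in $\omega_0$.

\noindent Then $\kappa>0$, we have $\bar u=-\Delta y_d-\phi$ a.e.\ in $\omega$, and \eqref{P} has neither a global nor a local solution.
\end{Theorem}
\begin{proof}
Take $\ve\le1$. By (a) and \eqref{kpos}, $\kappa>0$. Conditions (a) and (b) give
\[
\tfrac12\|\bar y-y_d\|^2-\beta b|\Omega|^{1/2}\le f_*\le f(u^\dagger)\le C\ve.
\]
Hence $\|\bar q\|_\infty\le C\sqrt\ve$. By Lemma~\ref{lem:pos}(ii), the continuous function $z:=\bar q-\theta$ also satisfies $\|z\|_\infty\le C\sqrt\ve$. In $\omega_0$ we have
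\[
\Delta^2z=(-\Delta y_d-\phi)-\bar u.
\]
The right-hand side is bounded by $2b$ in modulus. By (c) and Lemma~\ref{lem:pos}(ii), it is at most $-\delta$ where $z>0$ and at least $\delta$ where $z<0$. For small $\ve$, Lemma~\ref{lem:dead} therefore applies around each point of $\omega$ with $r=\dist(\omega;\partial\omega_0)$. Thus $z=0$ in $\omega$, which gives the formula for $\bar u$. In particular, $\bar u\notin V$ in $\omega$, so $\mu>0$ by Lemma~\ref{lem:pos}(i). Theorem~\ref{thm:convex}(ii),(iii) completes the proof.
\end{proof}

\begin{Example}\label{ex}
Let $y_d=y(u^\dagger)$ with $u^\dagger\in\Uad$ continuous and nonconstant. Then $u^\dagger$ stays away from $V$ in some ball. After changing the signs of the control, the bounds, and the data if necessary, (b) and (c) hold, and so does (H2). Hence \eqref{P} has no solution for all small $\beta$ and all $\alpha<\beta/(b|\Omega|^{1/2})$. With $\delta/2$ in place of $\delta$, the conditions survive small changes of $\alpha$ and $\beta$ and small $C^2(\overline\Omega)$ perturbations of $y_d$. A concrete instance is
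\[
\Omega=(0,1)^2,\qquad\phi=0,\qquad y_d=\sin(\pi x_1)\sin(\pi x_2),\qquad-\beta_1=\beta_2=20,
\]
for which $u^\dagger=2\pi^2y_d$ is admissible.
\end{Example}

\begin{Remark}
The rate theory of \cite{KKMTV} assumes that the DCA iterates are strongly precompact. If $\mu>0$, Theorem~\ref{thm:convex}(ii) shows that no minimizing sequence has a strong cluster point. For such data, a descent method can have precompact iterates only if its objective values stay a fixed distance above the infimum.
\end{Remark}

\section{Sharp Finite Element Error Estimates}\label{sec:fem}

Assumption (H1) is in force throughout this section.

\subsection{Lower and Upper Bounds}

The first lemma makes the surface tension precise. It also shows that a small state error requires a large total variation when \eqref{P} has no solution.

\begin{Lemma}\label{lem:lower}
{\bf(i)} Let $T$ be a shape-regular simplex of diameter $h_T$, and let $u\colon T\to[\beta_1,\beta_2]$ be a polynomial of degree at most $p$. Then $h_T\int_T|\nabla u|\le C\int_T\Phi(u)$. Consequently, if $\kappa>0$, then
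\begin{equation}\label{tension}
f(u)-f_*\ge\tfrac12\|S(u-\bar u)\|^2+ch\TV(u)\quad\text{for all }u\in\Uad^h.
\end{equation}

{\bf(ii)} If $\mu>0$, there is $\ve_1>0$ such that every $u\in\Uad\cap W^{1,1}(\Omega)$ with $f(u)-f_*\le\ve_1$ satisfies
\begin{equation}\label{interp}
\TV(u)^2\,\|S(u-\bar u)\|\ge c.
\end{equation}
\end{Lemma}
\begin{proof}
Let $a$ be the length of the interval $u(T)$. Equivalence of norms gives $|\nabla u|\le Ca/h_T$ on $T$. As $V$ has three elements, $\dist(u(x);V)\ge a/6$ at some $x\in T$. Hence $\dist(u;V)\ge a/12$ on a subset of $T$ of measure at least $c|T|$. By \eqref{Phi}, $\int_T\Phi(u)\ge ca|T|$, which proves the local estimate. A {\em continuous} piecewise polynomial has $\TV(u)=\sum_T\int_T|\nabla u|$. So \eqref{tension} follows from \eqref{id} and Lemma~\ref{lem:pos}(i).

To prove (ii), put $w:=S(u-\bar u)$, so that $\|w\|^2\le2\ve_1$. If $\ve_1$ is small, Theorem~\ref{thm:convex}(ii) gives $\|u-\bar u\|^2\ge\mu/2$. Then $\|u-\bar u\|_1\ge c_0:=\mu/(4b)$ and $w\ne0$. Let $\varphi_r$ be a standard mollifier of radius $r$, and let $\Omega_r$ consist of the points of $\Omega$ at distance greater than $r$ from $\partial\Omega$. In $\Omega_r$ we have $\varphi_r*(u-\bar u)=-(\Delta\varphi_r)*w$. Therefore
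\[
c_0\le r\TV(u)+Cr^{-2}\|w\|+\|\bar u-\varphi_r*\bar u\|_{L^1(\Omega_r)}+2b|\Omega\setminus\Omega_r|.
\]
Choose $r$ as the multiple of $\|w\|^{1/2}$ for which the second term equals $c_0/3$. For small $\ve_1$, the last two terms add up to at most $c_0/3$. Thus $r\TV(u)\ge c_0/3$, which is \eqref{interp}.
\end{proof}

For the upper bound, we must replace the relaxed control by a $V$-valued one with short interfaces. Nothing is known about the regularity of $\bar u$ or of the set where it takes intermediate values. We avoid this difficulty by matching moments exactly, in the spirit of the Markov moment problem \cite{KN}.

We use the following case of Wongkew's theorem \cite{Wongkew}. If $Z$ is the zero set of a nonzero polynomial of degree at most four, $Q$ is a cube of side $a$, and $0<h\le a$, then the $h$-neighborhood of $Z\cap Q$ has volume at most $Cha^{n-1}$, where $C$ depends only on $n$.

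\begin{Lemma}\label{lem:moment}
Let $Q$ be a cube of side $a$, and let $(u,v)\colon Q\to\mathcal D$ be measurable. There is a function $\chi\colon Q\to V$ with the following properties.

{\bf(i)} Both $\chi-u$ and $|\chi|-v$ are orthogonal on $Q$ to all polynomials of degree at most three.

{\bf(ii)} For $0<h\le a$ and all $x\in Q$ outside a set of measure at most $Cha^{n-1}$, the closed ball of radius $h$ around $x$ lies in the interior of $Q$, and $\chi$ is constant on it.
\end{Lemma}
\begin{proof}
Suppose first that $(u,v)$ stays at distance at least $\ve>0$ from $\partial\mathcal D$. Over pairs $(P_1,P_2)$ of polynomials of degree at most three, maximize
\[
\int_Q\min_{t\in V}\Big[t|x|^4+(t-u)P_1+(|t|-v)P_2\Big]\,dx.
\]
The integrand is at most $b|x|^4-\ve(P_1^2+P_2^2)^{1/2}$, so a maximizer exists. The differences of the three brackets are polynomials of degree exactly four. Off their zero sets, the minimizing value $t=:\chi(x)$ is unique and is determined by their signs. By dominated convergence, the functional is differentiable. The vanishing of its derivative at the maximizer is assertion (i).

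In general, apply this construction to $(1-1/j)(u,v)+d_0/j$, where $d_0$ is the centroid of $\mathcal D$. Normalize the three difference polynomials. Along a subsequence, they converge to nonzero polynomials of degree at most four. Off the union $Z$ of the zero sets of the limits, their signs stabilize locally. So the functions $\chi_j$ converge on $Q\setminus Z$ to a locally constant function $\chi$, which satisfies (i). Put $\chi:=0$ on $Z$. Wongkew's theorem gives (ii).
\end{proof}

\begin{Lemma}\label{lem:upper}
Assume {\rm(H2)}. For each $\ell\in(0,1/2]$, there is $\chi_\ell\colon\overline\Omega\to V$ such that
\begin{equation}\label{pattern}
F(\chi_\ell)\le F(\bar u)+C\ell^4\|\chi_\ell-\bar u\|,\qquad\|\chi_\ell\|_1=\int_\Omega\bar v\,dx,\qquad\|\chi_\ell\|^2\ge\bar s,
\end{equation}
with equality in the last relation if $\kappa>0$. For $h\le\ell^2$, the piecewise linear nodal interpolant $\chi_\ell^h\in\Uad^h$ satisfies
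\begin{equation}\label{mismatch}
\|\chi_\ell^h-\chi_\ell\|_1\le Ch\big(\ell^{-1}+|\log h|\big).
\end{equation}
The constants do not depend on $\ell$.
\end{Lemma}
\begin{proof}
Let $\rho(x):=\dist(x;\partial\Omega)$, and take a Whitney decomposition of $\Omega$. We have $\bar q\in H^2(\Omega)$ and $-\Delta D^2\bar q=D^2(y_d-\bar y)\in L^2(\Omega)$. Apply the interior $H^2$ estimate to $D^2\bar q$ on slightly enlarged Whitney cubes, which have bounded overlap. Summation gives
\begin{equation}\label{weighted}
\|\rho^2D^4\bar q\|\le C.
\end{equation}

Subdivide each Whitney cube into equal cubes $Q$ whose side satisfies $a_Q\asymp\min\{\rho,\ell\sqrt\rho\}$ on $Q$. Define $\chi_\ell$ in the interior of each $Q$ by applying Lemma~\ref{lem:moment} to $(\bar u,\bar v)$, and put $\chi_\ell:=0$ on the remaining null set. Since $\chi_\ell^2=\Lambda(\chi_\ell,|\chi_\ell|)$, matching the means gives
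\[
\|\chi_\ell\|_1=\int_\Omega\bar v\,dx,\qquad\|\chi_\ell\|^2=\int_\Omega\Lambda(\bar u,\bar v)\,dx\ge\bar s.
\]
Equality holds for $\kappa>0$ by Lemma~\ref{lem:pos}(i).

The difference $e:=\chi_\ell-\bar u$ is orthogonal to cubic polynomials on every $Q$. Hence $\|Se\|\le C\ell^2\|e\|$ by \eqref{neg}. The Bramble--Hilbert lemma, the bound $a_Q^4\le C\ell^4\rho^2$, and \eqref{weighted} yield
\[
|\la\bar q,e\ra|\le C\sum_Qa_Q^4\|D^4\bar q\|_{L^2(Q)}\|e\|_{L^2(Q)}\le C\ell^4\|e\|.
\]
Together with \eqref{Fexp}, this proves \eqref{pattern}.

Let $h\le\ell^2$. The cubes with $a_Q<h$ lie in the layer $\{\rho\le Ch\}$, whose volume is $O(h)$. In any other cube, Lemma~\ref{lem:moment}(ii) shows that $\chi_\ell^h=\chi_\ell$ outside a set of measure at most $Ch|Q|/a_Q$. These measures add up to at most
\[
Ch\int_{\{\rho\ge ch\}}\big(\rho^{-1}+\ell^{-1}\rho^{-1/2}\big)\,dx\le Ch\big(|\log h|+\ell^{-1}\big),
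\]
and \eqref{mismatch} follows.
\end{proof}

\subsection{Orders of Convergence}

We can now prove the main result.

\begin{Theorem}\label{thm:main}
Assume {\rm(H1)} and {\rm(H2)}, and let $u_h$ be any global minimizer of $f_h$ over the continuous admissible finite element controls of degree $p\ge1$. The following assertions hold as $h\to0$.

{\bf(i)} In all cases, $-Ch^2\le E_h\le Ch^{4/5}$ and $\|y_h-\bar y\|\le Ch^{2/5}$.

{\bf(ii)} If $\kappa<0$, then $|E_h|\le Ch^2$ and $\|u_h-\bar u\|\le Ch$.

{\bf(iii)} If $\kappa>0$ and \eqref{P} has a solution, then $E_h=o(h^{4/5})$, and with $\TV(\bar u)\in[0,\infty]$ we have
\[
c\TV(\bar u)\le\liminf_{h\to0}\frac{E_h}h\le\limsup_{h\to0}\frac{E_h}h\le C\TV(\bar u).
\]

{\bf(iv)} If $\kappa>0$ and \eqref{P} has no solution, in particular for the data of Example~{\rm\ref{ex}}, then
\[
E_h\asymp h^{4/5},\qquad\|y_h-\bar y\|\asymp h^{2/5},\qquad\TV(u_h)\asymp h^{-1/5},\qquad\|u_h-\bar u\|^2\to\mu>0.
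\]
\end{Theorem}
\begin{proof}
Write $w:=S(u_h-\bar u)$, and note that $\|y_h-\bar y-w\|\le Ch^2$ by \eqref{fem}.

To verify (i), consider the convex function $G(u):=F(u)+\beta\|u\|_1$ and the number $\bar G:=F(\bar u)+\beta\int_\Omega\bar v\,dx$. Then $f_*=\bar G+\psi(\bar s)$. Lemma~\ref{lem:upper} with $\ell=h^{1/5}$ gives
\[
G(\chi_\ell^h)\le\bar G+Ch^{4/5},\qquad\|\chi_\ell^h\|^2\ge\bar s-Ch^{4/5}.
\]
The properties of $I_h$, together with $|\bar u|\le\bar v$ and $\bar u^2\le\bar m$, give
\[
G(I_h\bar u)\le\bar G+Ch,\qquad\|I_h\bar u\|^2\le\bar s.
\]
The segment between these two controls lies in $\Uad^h$. It contains a control $u$ with $\bar s-Ch^{4/5}\le\|u\|^2\le\bar s$, and $G(u)\le\bar G+Ch^{4/5}$ by convexity. Thus $f(u)\le f_*+Ch^{4/5}$. Now \eqref{Eh} gives the bounds on $E_h$, and \eqref{id} gives $\|w\|\le Ch^{2/5}$. In particular, $u_h$ is a minimizing family for \eqref{P}.

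In case (ii), the relation $\bar q\in\partial g_\kappa(\bar u)$ makes $\bar u$ a Lipschitz function of $\bar q$, so $\bar u\in H^1(\Omega)$. The function $F+\psi(\|\cdot\|^2)$ is smooth near $\bar u\ne0$, and its gradient at $\bar u$ is $-\bar q-\kappa\bar u\in H^1(\Omega)$. Taylor's formula, \eqref{Ih}, and $\|I_h\bar u\|_1\le\|\bar u\|_1$ yield $f(I_h\bar u)\le f_*+Ch^2$. Since $W(x,t)\ge\frac{|\kappa|}2(t-\bar u(x))^2$, assertion (ii) follows from \eqref{Eh} and \eqref{id}.

In case (iii), \eqref{pattern} gives $f(\chi_\ell)-f_*\le C\ell^4\|\chi_\ell-\bar u\|$. Hence $\chi_\ell$ is minimizing as $\ell\to0$. Since $\mu=0$, it converges strongly to $\bar u$, and so $f(\chi_\ell)-f_*=o(\ell^4)$. Take $\ell=Rh^{1/5}$ with $R\ge1$ fixed. By \eqref{Lip} and \eqref{mismatch}, $\limsup h^{-4/5}E_h\le C/R$. As $R$ is arbitrary, $E_h=o(h^{4/5})$. The lower bound for $E_h/h$ follows from \eqref{tension}, the convergence $u_h\to\bar u$, and lower semicontinuity of the total variation. The upper bound follows by comparison with $I_h\bar u$, using \eqref{Lip} and \eqref{Ih}.

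In case (iv), $\mu>0$. Combining (i), \eqref{tension}, and \eqref{interp}, we obtain
\[
Ch^{4/5}\ge f(u_h)-f_*\ge\tfrac12\|w\|^2+ch\TV(u_h)\ge\tfrac12\|w\|^2+ch\|w\|^{-1/2}\ge ch^{4/5}.
\]
This gives $E_h\asymp h^{4/5}$. Each term in the chain is at most $Ch^{4/5}$, so $\|w\|\asymp h^{2/5}$ and $\TV(u_h)\le Ch^{-1/5}$. The reverse bound for $\TV(u_h)$ follows from \eqref{interp}, and the last claim from Theorem~\ref{thm:convex}(ii).
\end{proof}

The lower bound on the objective in (iv) holds for every element of $\Uad^h$, and hence for the output of any algorithm working in this set. Local refinement does not restore the usual rate $N^{-2/n}$ in the number $N$ of elements either.

\begin{Corollary}\label{cor:adapt}
Assume {\rm(H1)}, $\kappa>0$, and $\mu>0$. Let $u\in\Uad$ be continuous and piecewise polynomial of degree at most $p$ on a shape-regular mesh with $N$ simplices, not necessarily quasi-uniform. Then
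\[
f(u)-f_*\ge cN^{-4/(5n-4)},
\]
where $c$ depends on the mesh only through its shape regularity.
\end{Corollary}
\begin{proof}
We may assume $f(u)-f_*\le\ve_1$. The numbers $a_T:=\int_T|\nabla u|$ satisfy $a_T\le Ch_T^{n-1}$. Lemma~\ref{lem:lower}(i) and H\"older's inequality give
\[
\int_\Omega\Phi(u)\,dx\ge c\sum_Ta_T^{n/(n-1)}\ge cN^{-1/(n-1)}\TV(u)^{n/(n-1)}.
\]
By \eqref{id} and \eqref{interp}, $f(u)-f_*\ge c\TV(u)^{-4}+cN^{-1/(n-1)}\TV(u)^{n/(n-1)}$. It remains to minimize over the value of $\TV(u)$.
\end{proof}

\begin{Remark}\label{rem:P0}
The loss is caused by continuity of the controls. Let $\kappa>0$. Choose independently on each simplex $T$ a random constant $\chi|_T\in V$ such that the expectation of $(\chi,|\chi|)$ is the mean of $(\bar u,\bar v)$ over $T$. Then $\mathbb E\|\chi\|_1=\int_\Omega\bar v\,dx$, $\mathbb E\|\chi\|^2=\bar s$, and $F(\mathbb E\chi)\le F(\bar u)+Ch$. Since $S$ maps $L^1$ boundedly into $L^2$, the variances of $S\chi$ and $\|\chi\|^2$ are $O(h^n)$. Hence $\mathbb Ef(\chi)\le f_*+Ch$. In case (iv), piecewise constant controls are therefore asymptotically more accurate than continuous controls of any fixed degree.
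\end{Remark}

\section{Uniform Distribution of the Discrete Microstructure}\label{sec:local}

Theorem~\ref{thm:main}(iv) identifies the scale $h^{1/5}$ only on average. We now show that it is present at every location. In this section, (H1) and (H2) hold together with

\medskip
\noindent{\bf(H3)} $n=2$, $p=1$, $\kappa>0$, and $\delta\le\bar u\le\beta_2-\delta$ a.e.\ in a nonempty open set $\omega\subset\Omega$, where $\delta>0$.
\medskip

\noindent Theorem~\ref{thm:nonexist} provides such data, and the case $\beta_1+\delta\le\bar u\le-\delta$ follows by a change of sign. By Lemma~\ref{lem:pos}(ii), $\bar q=\theta$ in $\omega$. We take $h$ small and put
\[
\ell:=h^{1/5},\qquad w:=S(u_h-\bar u),\qquad z:=Sw.
\]
Theorem~\ref{thm:main}(i) and the planar inequality $\|w\|_\infty^2\le C\|w\|\,\|w\|_{H^2}$ give
\begin{equation}\label{apriori}
\|w\|+\|z\|_\infty\le C\ell^2,\qquad\|w\|_\infty\le C\ell,\qquad|\Delta w|\le2b.
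\end{equation}
The first lemma allows us to compare $u_h$ with arbitrary measurable controls on small squares.

\begin{Lemma}\label{lem:replace}
Let $Q\subset\omega$ be a square tiled by squares of side $\ell$. Let $u'\colon Q\to[\beta_1,\beta_2]$ satisfy $\int_Qu'=\int_Qu_h$ and $\int_Q|u'|\le\int_Q|u_h|$. Then there is a function $e$ supported in $Q$, bounded by $2b$, and orthogonal to cubic polynomials on each tile, such that $\xi:=\mathbf 1_Q(u'-u_h)+e$ satisfies
\begin{equation}\label{replace}
\frac\kappa4\int_Q\Phi(u_h)\,dx\le\la z,\xi\ra+\frac12\|S\xi\|^2+C\ell^4|Q|.
\end{equation}
\end{Lemma}
\begin{proof}
Let $\lambda$ be the affine function that agrees with $|\cdot|$ at $\beta_1$ and $\beta_2$. Then
\[
\int_Q|u'|\le\int_Q|u_h|\le\int_Q\lambda(u_h)=\int_Q\lambda(u').
\]
So some convex combination $v'$ of $|u'|$ and $\lambda(u')$ has $\int_Qv'=\int_Q|u_h|$, and $(u',v')\in\mathcal D$. Apply Lemma~\ref{lem:moment} to $(u',v')$ on each tile, and extend the resulting function $\chi$ by $u_h$ outside $Q$. With $e:=\mathbf 1_Q(\chi-u')$, we have $\xi=\chi-u_h$ and
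\[
\la\bar q,\xi\ra=0,\qquad\|\chi\|_1=\|u_h\|_1,\qquad\|\chi\|^2=\|u_h\|^2+\int_Q\Phi(u_h)\,dx.
\]
By \eqref{id}, $\|u_h\|^2\to\bar s$ and $\int_\Omega\Phi(u_h)\to0$. Hence $\psi'\le-\kappa/4$ between $\|u_h\|^2$ and $\|\chi\|^2$ for small $h$, uniformly in $Q$ and $u'$. Since $\nabla F(u_h)=z-\bar q$, it follows that
\[
f(\chi)-f(u_h)\le\la z,\xi\ra+\frac12\|S\xi\|^2-\frac\kappa4\int_Q\Phi(u_h)\,dx.
\]

As $p=1$, the nodal interpolant $\chi^h\in\Uad^h$ differs from $\chi$ on a set of measure at most $C(h/\ell)|Q|=C\ell^4|Q|$. By \eqref{fem} with $n=2$, the gradient of the quadratic function $f_h-f$ is $O(h)$ in $L^\infty$ on $\Uad$. Using \eqref{Lip} and the minimality of $u_h$, we get
\[
0\le f_h(\chi^h)-f_h(u_h)\le f(\chi)-f(u_h)+C(\ell^4+h)|Q|.
\]
Since $h\le\ell^4$, this proves \eqref{replace}.
\end{proof}

\begin{Lemma}\label{lem:poly}
Suppose that $|z|+|w|\le M$ in a disc $B(x_0,\varrho)\subset\Omega$. If $x\in B(x_0,\varrho/4)$ and $r\le\min\{\varrho^3,\varrho/8\}$, then $|z-P|\le CMr^2$ in $B(x,r)$ for some polynomial $P$ of degree at most two.
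\end{Lemma}
\begin{proof}
Recall that $-\Delta z=w$. Write $z=z_1+z_2+z_3$, where $z_1$ and $z_2$ are the logarithmic potentials of $w$ restricted to $B(x,2r)$ and to $B(x_0,\varrho)\setminus B(x,2r)$, respectively. In $B(x,r)$ we have
\[
|\nabla z_1|\le CMr,\qquad|D^3z_2|\le CM\int_{|x'-x|>2r}|x'-x|^{-3}\,dx'\le CM/r.
\]
The remainder $z_3$ is harmonic and bounded by $CM$ in $B(x_0,\varrho)$. Thus $|D^3z_3|\le CM\varrho^{-3}\le CM/r$ in $B(x,r)$. Take for $P$ the sum of $z_1(x)$ and the quadratic Taylor polynomial of $z_2+z_3$ at $x$.
\end{proof}

\begin{Theorem}\label{thm:local}
Assume {\rm(H1)--(H3)}, and let $\omega'\Subset\omega$ be open. For all small $h$, every discrete global solution $u_h$ has the following properties.

{\bf(i)} $\|y_h-\bar y\|_{L^\infty(\omega')}\le Ch^{2/5}$.

{\bf(ii)} For every disc $B\subset\omega'$ of radius $r\ge Ch^{1/5}$,
\[
\Big|\int_B(u_h-\bar u)\,dx\Big|\le Ch^{1/5}r,\qquad ch^{-1/5}r^2\le\int_B|\nabla u_h|\,dx\le Ch^{-1/5}r^2.
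\]
\end{Theorem}
\begin{proof}
We first show that
\begin{equation}\label{goal}
d(x)^7|w(x)|\le C\ell^2\quad\text{in }\omega,\qquad\text{where }d(x):=\dist(x;\partial\omega).
\end{equation}
The idea is that a larger peak of $w$ could be lowered at a profit.

{\bf Step 1:} {\em Choice of a point.} Let $x_0$ maximize $d^7|w|$ on $\overline\omega$, and put $L:=|w(x_0)|^{1/2}$ and $\varrho:=d(x_0)/2$. We may assume that the maximum exceeds $\ell^2$ and that $L>\ell$, since otherwise \eqref{goal} holds. It suffices to prove $L\le C\ell$. By \eqref{apriori}, $L\le C\ell^{1/2}$ and $\varrho\ge c\ell^{1/7}$, so
\begin{equation}\label{scales}
L/\varrho^3\to0\quad\text{and}\quad L/\varrho\to0\quad\text{as }h\to0.
\end{equation}
By maximality and \eqref{apriori}, $|w|+|z|\le CL^2$ in $B(x_0,\varrho)$. The interior gradient estimate on discs of radius $L$ gives $|\nabla w|\le CL$ in $B(x_0,\varrho/2)$. In particular, $|w|\ge L^2/2$ in a disc $B(x_0,cL)$ with $c\le1$.

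{\bf Step 2:} {\em A competitor.} For $R\ge1$, let
\[
\eta(x):=\exp\Big(-\sqrt{1+|x-x_0|^2/(RL)^2}\,\Big).
\]
Then $|\nabla\eta|\le\eta/(RL)$ and $|\Delta\eta|\le C\eta/(RL)^2$. Since $\Delta w=\bar u-u_h$, in $B(x_0,\varrho/2)$ we have
\[
\Delta(\eta w)=\eta\,(\bar u+\sigma-u_h)\quad\text{with}\quad|\sigma|\le C/R.
\]
Fix $R$ so that $|\sigma|\le\delta/2$.

Let $T\ge4$ be a constant to be chosen; the constants $c,C$ below do not depend on it. Let $Q$ be a square centered at $x_0$ whose side is a multiple of $\ell$ in $[TL,2TL]$. By \eqref{scales}, for small $h$ it lies in $B(x_0,\varrho/4)$, and Lemma~\ref{lem:poly} with $M=CL^2$ applies to the discs circumscribed about $Q$ and about its tiles. Choose a cutoff $0\le\zeta\le1$, compactly supported in $Q$ and equal to one on the concentric square of half the side, with $|D^j\zeta|\le CL^{-j}$ for $j=1,2$. Put
\[
\xi_0:=\Delta(\zeta\eta w),\qquad\xi_1:=\mathbf 1_Q\,\Delta(\eta w).
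\]
These functions differ only where $\eta\le\exp(-T/(4R))$, and so $|\xi_1-\xi_0|\le C\exp(-cT)$.

Let $\xi_2$ be the function that vanishes outside $B(x_0,L)$, is a quadratic polynomial inside, and has the same moments of order at most two as $\xi_0-\xi_1$. Rescaling by $L$ shows that $|\xi_2|\le CT^4\exp(-cT)$. Since $\eta\ge\exp(-\sqrt2)$ in $B(x_0,L)$, we have $|\xi_2|/\eta\le\delta/2$ for large $T$. On $Q$, define
\[
u':=u_h+\xi_1+\xi_2=(1-\eta)u_h+\eta\,(\bar u+\sigma+\xi_2/\eta).
\]
By (H3), the last parenthesis lies in $[0,\beta_2]$. Hence $\beta_1\le u'\le\beta_2$, and the negative part of $u'$ does not exceed that of $u_h$. Also, $\int_Q(u'-u_h)=\int_Q\xi_0=0$. Consequently $\int_Q|u'|\le\int_Q|u_h|$, and Lemma~\ref{lem:replace} applies.

{\bf Step 3:} {\em Comparison.} The function $\xi$ in \eqref{replace} equals $\xi_0+e'+e$, where $e':=\xi_1+\xi_2-\xi_0$. The function $e'$ is supported in $Q$, bounded by $CT^4\exp(-cT)$, and orthogonal to quadratic polynomials. From \eqref{replace} we get
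\[
0\le\big(\la z,\xi_0\ra+\|S\xi_0\|^2\big)+\big(\la z,e'\ra+2\|Se'\|^2\big)+\big(\la z,e\ra+2\|Se\|^2+C\ell^4|Q|\big).
\]
Since $S\xi_0=-\zeta\eta w$ and $\eta\le1/2$, Step~1 shows that the first group is
\[
-\int\zeta\eta(1-\zeta\eta)w^2\,dx\le-cL^6.
\]
By Lemma~\ref{lem:poly} and \eqref{neg} on $Q$, the second group is at most $CT^{14}\exp(-cT)L^6$. By the same estimates on the tiles, the third is at most $C(L^2\ell^2+\ell^4)|Q|\le CT^2\ell^2L^4$. Fix $T$ so large that the second group is at most half the modulus of the first. Then $L^6\le C\ell^2L^4$, which proves \eqref{goal}. Since $\|y_h-\bar y-w\|_\infty\le Ch$ by \eqref{fem}, assertion (i) follows.

{\bf Step 4:} {\em Proof of} (ii). In a fixed neighborhood of $\overline{\omega'}$, we now have $|w|+|z|\le C\ell^2$, and the gradient estimate gives $|\nabla w|\le C\ell$. The first inequality in (ii) follows from $u_h-\bar u=-\Delta w$ and the divergence theorem.

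Apply Lemma~\ref{lem:replace} with $u'=u_h$ to a single square $Q$ of side $\ell$ near $\overline{\omega'}$. Lemma~\ref{lem:poly}, with $\varrho$ fixed and $M=C\ell^2$, and \eqref{neg} give
\begin{equation}\label{localenergy}
\int_Q\Phi(u_h)\,dx\le C\ell^6.
\end{equation}
The triangles meeting $B$ are covered by at most $C(r/\ell)^2$ such squares. Lemma~\ref{lem:lower}(i) then yields $\int_B|\nabla u_h|\le Ch^{-1}\ell^4r^2=C\ell^{-1}r^2$.

For the lower bound, let first $r=R_0\ell$. If the constant $R_0$ is large, the first inequality in (ii) shows that the mean $u_B$ of $u_h$ over $B$ lies in $[\delta/2,\beta_2-\delta/2]$. Poincar\'e's inequality, \eqref{Phi}, and \eqref{localenergy} give
\[
\frac\delta2|B|\le\int_B|u_h-u_B|\,dx+\int_B\dist(u_h;V)\,dx\le Cr\int_B|\nabla u_h|\,dx+C\ell^4|B|.
\]
Hence $\int_B|\nabla u_h|\ge c\ell$ for small $h$. A disc of radius $r\ge R_0\ell$ contains at least $c(r/\ell)^2$ disjoint discs of radius $R_0\ell$. Summing over them completes the proof.
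\end{proof}

\section{Concluding Remarks and Future Research}\label{sec:conc}

The $L^{1-2}$ control problem either reduces to a convex problem of $L^1$ type or has no solution. For the Poisson equation, the second alternative occurs on an open set of data. On the set found in Section~\ref{sec:nonexist}, continuous finite elements approximate the infimum with the exact order $h^{4/5}$, and the length scale of the discrete optimal controls is set by the mesh. For computation, this favors the convex problem \eqref{R}, followed by rounding to piecewise constant controls as in Remark~\ref{rem:P0}.

Several questions remain. For $\kappa=0$, we have proved only the general bounds of Theorem~\ref{thm:main}(i). Theorem~\ref{thm:local} is limited to linear elements in the plane, and it does not decide whether the patterns are stripes or spots. We also do not know whether $h^{-4/5}E_h$ converges on periodic meshes. Mass lumping in the $L^2$ norm of the control is not covered by our lower bounds. Finally, for semilinear state equations the tracking term is no longer convex, and a global description will need further ideas.

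\end{document}
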